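\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\nle}[1]{\overset{\text{(#1)}}{\leq}}
\newcommand{\nge}[1]{\overset{\text{(#1)}}{\geq}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Cubic Regularization with a Certificate Step:\\
The Exact Complexity of Second-Order Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic regularization (CR), with or without momentum, finds an approximate
second-order stationary point in $O(\epsilon^{-3/2})$ iterations. This order is
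optimal, but the known bounds leave open how many iterations are actually needed
and whether momentum can reduce that number. We answer both questions. Suppose
that the Hessian is $L_2$-Lipschitz and the initial function gap is at most
$\Delta$. We show that CR, followed by one linear solve, returns a point with
gradient norm at most $\epsilon$ and Hessian eigenvalues at least
$-\sqrt{L_2\epsilon}$ within $\lceil\frac32\sqrt{L_2}\Delta\epsilon^{-3/2}\rceil$
iterations. The bound allows arbitrary momentum parameters and needs neither a
Lipschitz gradient nor bounded sublevel sets. We then prove that this integer is
the exact dimension-free complexity for methods that must be correct whenever
they stop, and that relying on the value of $\Delta$ saves at most one iteration.
The lower bound covers randomized methods that see all derivatives on the whole
affine hull of their iterates. We also obtain the sharp leading constant for
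deterministic methods with inexact Hessians, and we retain the constant $3/2$
asymptotically when $L_2$ is unknown.
\end{abstract}

\section{INTRODUCTION}

Nonconvex objectives in machine learning often have many saddle points, so a
small gradient says little about the quality of a solution. A more useful target
is a point at which the Hessian is also nearly positive semidefinite. The cubic
regularization (CR) method is the standard way to reach such a point, and its
iteration count is the benchmark for other second-order methods.

To be specific, consider the problem $\min_{x\in\RR^d}f(x)$, where $\nabla^2f$ is
$L_2$-Lipschitz and $f(x_0)-\inf f\leq\Delta$. At an iterate $x_k$, CR
\citep{NP06} minimizes the model
\begin{equation}\label{eq:model}
m_k(s)=\nabla f(x_k)^\top s+\frac12s^\top H_ks+\frac M6\|s\|^3,
\qquad H_k=\nabla^2f(x_k),
\end{equation}
and moves by the minimizer. We call $x$ an \emph{$(\epsilon,\gamma)$-point} if
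\begin{equation}\label{eq:sosp}
\|\nabla f(x)\|\leq\epsilon\qquad\text{and}\qquad\lmin(\nabla^2f(x))\geq-\gamma .
\end{equation}
The usual scale-invariant choice is $\gamma=\sqrt{L_2\epsilon}$. The choice
$\gamma=\sqrt\epsilon$ is also common.

\citet{WZLL19} added a momentum step and a monotone step to CR, and observed
that the resulting method, CRm, is faster in experiments. Their main theorem
assumes in addition an $L_1$-Lipschitz gradient and bounded sublevel sets. It
states that CRm passes an $(\epsilon,\sqrt\epsilon)$-point within
$C\epsilon^{-3/2}$ iterations, where the proof gives
\begin{equation}\label{eq:old}
C=Z\max\left\{\Big(\frac{L_2+M}2\Big)^{3/2}
\Big(1+\frac{L_1Z^{1/3}}{1-\rho}\Big)^{3/2},\
\Big(\frac{M+2L_2}2+\frac{L_2Z^{1/3}}{1-\rho}\Big)^{3}\right\}.
\end{equation}
Here $Z=12\Delta/(3M-2L_2)$, and $\rho<1$ caps the momentum parameter.

The exponent $3/2$ cannot be improved in a dimension-free bound
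\citep{CDHS20,ACD20}. However, the existing lower bounds match the upper bounds
only up to numerical factors. They do not rule out, for instance, a momentum
scheme that is ten times faster than CR in the worst case. The aim of this paper
is to replace \eqref{eq:old} by the best possible bound.

\subsection{OUR CONTRIBUTIONS}

Throughout the paper, we write
\begin{equation}\label{eq:K}
\bar\gamma=\min\{\gamma,\sqrt{L_2\epsilon}\},\qquad
K=\frac{3L_2^2\Delta}{2\bar\gamma^3}
=\frac32\,\Delta\max\Big\{\frac{\sqrt{L_2}}{\epsilon^{3/2}},\frac{L_2^2}{\gamma^3}\Big\}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item We add a \emph{certificate step} to CRm and call the resulting algorithm
CRc. The step evaluates no new derivative and solves one linear system over the
entire run.

\item We prove that CRc returns an $(\epsilon,\gamma)$-point within
$\lceil K\rceil$ iterations, for all $\epsilon,\gamma>0$ and all momentum
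parameters (Theorem~\ref{thm:upper}). This replaces \eqref{eq:old} by
$C=\frac32\Delta\max\{\sqrt{L_2},L_2^2\}$ and removes two assumptions. For
$\gamma=\sqrt{L_2\epsilon}$, the constant is $16$ times smaller than the one
given by the standard analysis of CR with the best value of $M$.

\item For $\gamma\leq\sqrt{L_2\epsilon}$, we prove a matching lower bound for
randomized methods (Theorem~\ref{thm:lower}). It is $\lceil K\rceil$ for methods
that must be correct whenever they stop, and $\lceil K\rceil-1$ for methods that
may rely on $\Delta$. This range includes the scale-invariant criterion, and it
includes the criterion of \citet{WZLL19} when $L_2\geq1$. Outside this range, we
show that the leading constant in \eqref{eq:K} can be strictly decreased
(Proposition~\ref{prop:range}).

\item For Hessians with error $\delta$, we show that $\bar\gamma$ is replaced by
$\bar\gamma-2\delta$, and that this is sharp for deterministic methods when
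$\gamma\leq\sqrt{L_2\epsilon}$ (Theorem~\ref{thm:inexact}). For unknown $L_2$, we
show that $(1+o(1))K$ Hessians suffice as $K\to\infty$
(Theorem~\ref{thm:adaptive}).
\end{itemize}
The upper bound rests on an inequality that converts the decrease of the cubic
model into gradient and curvature bounds at a single nearby point. The lower
bound hides directions of negative curvature in nested random subspaces, with no
chain of couplings between them. To our knowledge, this is the first exact
minimax complexity result for second-order methods on a class of multivariate
nonconvex functions.

\subsection{RELATED WORKS}

\textbf{Cubic regularization:} The global analysis of CR is due to \citet{NP06},
and adaptive versions were developed by \citet{CGT11}. Recently, \citet{FMT26}
obtained the bound $O(K)$, up to additive logarithms, without knowledge of $L_2$
and under a more general smoothness condition. The model decrease has been used
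as a stopping test before, for example by \citet{AABHM17}. It is also classical
that a direction of curvature $-\gamma$ yields a decrease of
$2\gamma^3/(3L_2^2)$; see, e.g., \citet{CR19}. That fact gives the constant $3/2$
for the curvature condition alone. We show that both conditions in
\eqref{eq:sosp} can be met at one point with this same constant.

\medskip\noindent
\textbf{Momentum and lazy Hessians:} For first-order methods on functions with
Lipschitz gradient and Hessian, restarted momentum attains $O(\epsilon^{-7/4})$
\citep{LL23}, and \citet{Z26} proved a matching deterministic lower bound.
\citet{DCJ23}, \citet{ABSZ25} and \citet{CLLZ26} save Hessian evaluations by
spending more gradient evaluations. Their subject is the trade-off between two
oracles, whereas ours is the total number of oracle calls.

\medskip\noindent
\textbf{Lower bounds:} \citet{CGT12} showed that the order $\gamma^{-3}$ is
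attained by CR on an example. \citet{CDHS20} proved the lower bound
$\Omega(\sqrt{L_2}\Delta\epsilon^{-3/2})$ for randomized methods, and
\citet{ACD20} proved $\Omega(L_2^2\Delta\gamma^{-3})$ for zero-respecting
methods. The last two papers use chain functions, whose couplings cost a constant
factor. We borrow from \citet{CDHS20} the soft projection and the quadratic term
that handle queries of large norm. Our deterministic bound uses a resisting
oracle in the sense of \citet{NY83}. Hidden layers of rapidly decreasing size
also appear in the adaptivity lower bound of \citet{BS18} for submodular
maximization.

\medskip\noindent
\textbf{Exact worst-case analysis:} For smooth convex minimization, the method
of \citet{KF16} exactly matches the first-order lower bound of \citet{D17}. For
second-order methods, the closest work is \citet{RBHG25}, who analyze specific
algorithms on univariate functions. They sharpen the descent lemma of CR by a
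factor of five, which gives the constant $12/5$ for the gradient condition alone
when $d=1$. Our upper bound holds in every dimension and for both conditions, and
our lower bound is not tied to a particular algorithm.

\section{CRc: CUBIC REGULARIZATION WITH A CERTIFICATE STEP}

Algorithm~\ref{alg} describes CRc. Its cubic, momentum and monotone steps are
those of \citet{WZLL19}, except that the momentum parameter is unrestricted. The
certificate step is new.

\begin{algorithm}[h]
\caption{CRc}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=y_0\in\RR^d$, $M\geq L_2$, threshold $\bar\sigma\geq0$
\FOR{$k=0,1,\dots$}
\STATE \textbf{Cubic step:} $s_{k+1}\in\argmin_s m_k(s)$ and $y_{k+1}=x_k+s_{k+1}$.
\STATE \textbf{Certificate step:} set $\lambda_k=\frac M2\|s_{k+1}\|$ and
$\sigma_k=\big(-\frac32M^2m_k(s_{k+1})\big)^{1/3}$. If $\sigma_k\leq\bar\sigma$, return
\begin{equation}\label{eq:z}
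z_k=x_k-\big(H_k+(\lambda_k+\tau_k)I\big)^{-1}\nabla f(x_k),\qquad
\tau_k=\frac{\sigma_k^2+\sigma_k\lambda_k+\lambda_k^2}{3(\sigma_k-\lambda_k)},
\end{equation}
with the convention that $z_k=x_k$ if $\sigma_k=\lambda_k$.
\STATE \textbf{Momentum step:} $v_{k+1}=y_{k+1}+\beta_{k+1}(y_{k+1}-y_k)$ for any
$\beta_{k+1}\in\RR$.
\STATE \textbf{Monotone step:} $x_{k+1}\in\argmin_{x\in\{y_{k+1},v_{k+1}\}}f(x)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We always have $\sigma_k\geq\lambda_k$ and $H_k+\lambda_kI\succeq0$, so $z_k$ is
well defined. The analysis refers to $z_k$ at every iteration, although the
algorithm computes it only once. If $\beta_k\equiv0$, each iteration uses one
gradient, one Hessian and no function value.

The idea behind the design is that descent and certification call for different
step lengths. A long step gives the best descent, but the Hessian at its endpoint
may differ considerably from $H_k$. At $x_k$ the Hessian is known, but the
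gradient may be large in a direction of high curvature. The point $z_k$ moves far
enough to damp such gradient components, and by at most
$(\sigma_k-\lambda_k)/M$, so that the curvature stays above $-\sigma_k$.

For an example, let $M=L_2=1$ and $x_k=0$, and suppose that on the unit ball
\[
f(u,v)=-\tfrac16u^2-\tfrac16|u|^3+cv+\tfrac S2v^2 .
\]
Fix any $c>0$ and let $S\to\infty$. Then $\sigma_k\to1/3$, while
$\|\nabla f(x_k)\|=c$ and $\lmin(\nabla^2f(y_{k+1}))\to-1$. Thus $\sigma_k$ does
not control the gradient at $x_k$, and it controls the curvature at $y_{k+1}$
only up to a factor of $3$. After cubing, this becomes a factor of $27$ in the
standard analysis with $M=L_2$.

\section{CONVERGENCE ANALYSIS OF CRc}

In this section, we bound the number of iterations of CRc and show that the
bound cannot be improved. All proofs are in the supplementary materials.

\subsection{GLOBAL CONVERGENCE OF CRc}

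We use the Euclidean norm and the operator norms that it induces.

\begin{assumption}\label{as:f}
The function $f$ is twice continuously differentiable, $\nabla^2f$ is
$L_2$-Lipschitz, and $f(x_0)-\inf f\leq\Delta$, where $L_2,\Delta\in(0,\infty)$.
\end{assumption}

\begin{theorem}[Global convergence rate]\label{thm:upper}
Let Assumption~\ref{as:f} hold, and run CRc with $M\geq L_2$ and arbitrary
momentum parameters. Then at every iteration $k$ we have $f(z_k)\leq f(x_k)$ and
\begin{equation}\label{eq:main}
\|\nabla f(z_k)\|\leq\frac{\sigma_k^2}M,\qquad
\lmin(\nabla^2f(z_k))\geq-\sigma_k,\qquad
\sum_{i=0}^k\sigma_i^3\leq\frac32M^2\Delta .
\end{equation}
In particular, for any $\epsilon,\gamma>0$, CRc with $M=L_2$ and
$\bar\sigma=\bar\gamma$ returns an $(\epsilon,\gamma)$-point after at most
$\lceil K\rceil$ iterations.
\end{theorem}

The constant \eqref{eq:old} grows like $L_1^{3/2}$ in $L_1$ and like $\Delta^2$
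in $\Delta$. Deleting its two momentum terms leaves the constant of the standard
analysis of CR. The curvature part of that constant is
$\frac{3(M+2L_2)^3}{2(3M-2L_2)}\Delta$, which equals $40.5L_2^2\Delta$ at $M=L_2$
and has minimum $24L_2^2\Delta$ at $M=2L_2$. The gradient part exceeds
$4.7\sqrt{L_2}\Delta$ for every $M$. Theorem~\ref{thm:upper} reduces both numbers
to $3/2$.

The certificate step does not alter the iterates. Hence \eqref{eq:main} also
applies to CRm with the parameters of \citet{WZLL19}, whose local convergence
result is unaffected.

\subsection{EXACT OPTIMALITY OF CRc}

To cover momentum and line searches together, we let a method inspect the whole
affine hull of its iterates at no cost. By translation, assume that $x_0=0$.

\begin{definition}\label{def:method}
A \emph{method of width $b$} starts with $V_0=\{0\}$. In iteration
$k=0,1,\dots$, it observes the value and all existing derivatives of $f$ at every
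point of $V_k$. It then chooses at most $b$ vectors, and $V_{k+1}$ is the span of
these vectors and $V_k$. It may then stop and return a point of $V_{k+1}$. Its
decisions are measurable functions of its observations and a random seed.
\end{definition}

An algorithm that makes $N$ oracle calls of any order, the first at $x_0$, and
then returns an arbitrary point is a method of width one with $N$ iterations. CRm
and CRc also have width one, because their momentum and monotone steps take place
inside $V_{k+1}$.

Let $\mathcal F$ be the class of coercive functions, in any dimension, with
$L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian. These functions satisfy all
the assumptions of the main theorem of \citet{WZLL19}. Let
$\mathcal F_\Delta\subset\mathcal F$ consist of those with $f(0)-\inf f\leq\Delta$.
We say that a method is \emph{$p$-reliable} if, on every $f\in\mathcal F$, the
probability that it stops and returns a point violating \eqref{eq:sosp} is at
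most $p$. CRc with $M=L_2$ and $\bar\sigma=\bar\gamma$ does not use $\Delta$, so
it is $0$-reliable by Theorem~\ref{thm:upper}.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $0<\gamma\leq\sqrt{L_2\epsilon}$, $L_1>\gamma$ and $K>1$. Fix an integer
$b\geq1$ and $\zeta\in(0,1)$. There is a dimension $d$ in which every randomized
method of width $b$ has the following properties.
\begin{enumerate}
\item[(a)] For some $f\in\mathcal F_\Delta$, with probability at least $1-\zeta$,
the space $V_{\lceil K\rceil-2}$ contains no $(\epsilon,\gamma)$-point of $f$.
\item[(b)] If the method is $p$-reliable, then for some $f\in\mathcal F_\Delta$
it performs at least $\lceil K\rceil$ iterations with probability at least
$1-p-\zeta$.
\end{enumerate}
\end{theorem}

The condition $L_1>\gamma$ only excludes the case in which every point meets the
curvature condition. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the
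dimension-free complexity of reliably finding an
$(\epsilon,\sqrt{L_2\epsilon})$-point is exactly
\[
\Big\lceil\frac32\cdot\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}}\Big\rceil .
\]
By part (a), a method that only has to work on $\mathcal F_\Delta$ can save at
most one iteration. Since the optimum is attained with $\beta_k\equiv0$, momentum
gives no worst-case speedup over CRc for this criterion, not even by a constant
factor. This does not conflict with its benefit on particular problems.

The dimension in our proof is $\exp(O(K\log K))$ when $K$ is an integer and the
other normalized parameters are fixed; we make no attempt to reduce it. For
deterministic second-order methods, Theorem~\ref{thm:inexact}(b) with $\delta=0$
gives the conclusion of part (a) in dimension $\lceil K\rceil-1$.

The next result shows that the restriction on $\gamma$ in Theorem~\ref{thm:lower}
is necessary.

\begin{proposition}\label{prop:range}
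Let Assumption~\ref{as:f} hold and let $\theta\in[0,1/2]$. In \eqref{eq:z}, use
$\tau_k=(\sigma_k^3-\lambda_k^3)/(3t_k^2)$ with
$t_k=\max\{\sigma_k-\lambda_k,\theta\sigma_k\}$. Then CRc with $M=L_2$ and a
suitable $\bar\sigma$ returns an $(\epsilon,\gamma)$-point within
\[
\Big\lceil\frac32\Delta\max\Big\{
\Big(1-\frac{\theta^2}6\Big)^{3/2}\frac{\sqrt{L_2}}{\epsilon^{3/2}},\
(1+\theta)^3\frac{L_2^2}{\gamma^3}\Big\}\Big\rceil
\]
iterations.
\end{proposition}

If $\gamma>\sqrt{L_2\epsilon}$, a small $\theta>0$ makes the expression inside
the ceiling strictly less than $K$. We do not determine the optimal constant in
that range.

\section{INEXACT VARIANTS OF CRc}

The analysis above uses exact Hessians and a known Lipschitz constant. In this
section, we relax each of these requirements.

\subsection{CUBIC STEP WITH INEXACT HESSIAN}

\begin{assumption}\label{as:H}
In place of $\nabla^2f(x)$, the oracle returns a symmetric matrix
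$\widetilde H(x)$ with $\|\widetilde H(x)-\nabla^2f(x)\|\leq\delta$, where
$\delta\geq0$ is known. Function values and gradients are exact.
\end{assumption}

The inexact CRc uses $H_k=\widetilde H(x_k)+\delta I$ in \eqref{eq:model} and
\eqref{eq:z}. The shift keeps the model an upper bound on the change in $f$.

\begin{theorem}\label{thm:inexact}
Fix $\epsilon,\gamma>0$.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:f} and~\ref{as:H} hold with
$\delta<\bar\gamma/2$. Then the inexact CRc with $M=L_2$ and
$\bar\sigma=\bar\gamma-2\delta$ returns an $(\epsilon,\gamma)$-point within
$\lceil K_\delta\rceil$ iterations, where
\[
K_\delta=\frac{3L_2^2\Delta}{2(\bar\gamma-2\delta)^3}.
\]
\item[(b)] Let $\delta\geq0$, and let the integer $N\geq0$ satisfy
$N(\gamma-2\delta)_+^3+\gamma^3<\frac32L_2^2\Delta$, where $t_+=\max\{t,0\}$.
Consider any deterministic method of width one that observes only $f$, $\nabla f$
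and $\widetilde H$ on $V_k$. There are a function on $\RR^{N+1}$ and an oracle,
satisfying Assumptions~\ref{as:f} and~\ref{as:H}, for which $V_N$ contains no
$(\epsilon,\gamma)$-point.
\end{enumerate}
\end{theorem}

Suppose that $\gamma\leq\sqrt{L_2\epsilon}$ and $K>1$. For $\delta<\gamma/2$, the
deterministic complexity then lies between $(1-1/K)K_\delta$ and
$\lceil K_\delta\rceil$. For $\delta\geq\gamma/2$, no deterministic method has a
dimension-free bound. Thus CRc works at every error level at which such a bound
exists. In comparison, the error allowed by \citet[Theorem~3]{WZLL19} shrinks as
$L_1$ or $\Delta$ grows.

\subsection{CUBIC STEP WITH UNKNOWN LIPSCHITZ CONSTANT}

The usual doubling rule may overestimate $L_2$ by a constant factor, which would
change the leading term of our bound. We therefore let the growth factor tend to
one. Start from $x=x_0$ and an estimate $\Lambda_1>0$. In trial $j=1,2,\dots$,
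set $M_j=(1+j^{-1/2})\Lambda_j$, and compute the cubic step $y$ and the number
$\sigma$ at $x$ with $M=M_j$.
\begin{itemize}
\item If $\sigma\leq\min\{\gamma,\sqrt{M_j\epsilon}\}$, compute $z$ from
\eqref{eq:z} and test \eqref{eq:sosp} at $z$. Return $z$ if the test holds.
Otherwise the trial fails.
\item If $\sigma$ is larger, test whether $f(y)\leq f(x)-2\sigma^3/(3M_j^2)$. If
so, accept the trial and update $x$ by the momentum and monotone steps. Otherwise
the trial fails.
\end{itemize}
After an accepted trial, set $\Lambda_{j+1}=\Lambda_j$. After a failed trial, keep
$x$ and set $\Lambda_{j+1}=M_j$.

\begin{theorem}\label{thm:adaptive}
Let Assumption~\ref{as:f} hold, let $0<\Lambda_1\leq L_2$, and put
$c=4+\log_2(L_2/\Lambda_1)$. The above procedure returns an
$(\epsilon,\gamma)$-point after evaluating the gradient and Hessian at no more
than $K+c\sqrt K+c^2+2$ points, not counting any evaluations used to choose the
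momentum parameters.
\end{theorem}

If $\Lambda_1>L_2$, the theorem applies with $L_2$ replaced by $\Lambda_1$.

\section{CONCLUSION}

We added one linear solve to cubic regularization with momentum and proved that
the resulting algorithm needs at most $\lceil K\rceil$ iterations. For
$\gamma\leq\sqrt{L_2\epsilon}$, this count is optimal among reliable methods and
within one of optimal among all methods. We also treated inexact Hessians and an
unknown Lipschitz constant. Our results concern the worst case, and we make no
experimental claims. Three questions remain open: the optimal constant for
$\gamma>\sqrt{L_2\epsilon}$, the smallest dimension in which
Theorem~\ref{thm:lower} holds, and the exact worst case of the uncorrected
iterates $x_k$.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Lemmas}

We first recall two published facts.

\begin{lemma}[{\citealp[Lemma~1]{NP06}}]\label{lem:taylor}
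If $\nabla^2f$ is $L_2$-Lipschitz, then for all $x$ and $s$,
\begin{align*}
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\leq\tfrac{L_2}2\|s\|^2,\\
\big|f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\nabla^2f(x)s\big|
&\leq\tfrac{L_2}6\|s\|^3 .
\end{align*}
\end{lemma}

\begin{lemma}[{\citealp{NP06}; \citealp[Theorem~3.1]{CGT11}}]\label{lem:opt}
Let $H$ be symmetric, let $M>0$, and let $s$ be a global minimizer of
$m(u)=g^\top u+\frac12u^\top Hu+\frac M6\|u\|^3$. Then
$\lambda=\frac M2\|s\|$ satisfies $(H+\lambda I)s=-g$ and $H+\lambda I\succeq0$.
\end{lemma}

The remaining lemmas are proved in Appendix~\ref{app:lemmas}. The next one is the
source of all our upper bounds. Its case $\theta=0$ is the step \eqref{eq:z}.

\begin{lemma}[Certificate]\label{lem:cert}
In the setting of Lemma~\ref{lem:opt}, let $\sigma=(-\frac32M^2m(s))^{1/3}$. Then
$\sigma\geq\lambda$. For $\theta\in[0,1/2]$, let
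$t=\max\{\sigma-\lambda,\theta\sigma\}$. Set $w=0$ if $\sigma=\lambda$, and
otherwise set
\[
w=-\big(H+(\lambda+\tau)I\big)^{-1}g,\qquad\tau=\frac{\sigma^3-\lambda^3}{3t^2}.
\]
Then
\[
\|w\|\leq\frac tM\qquad\text{and}\qquad
\|g+Hw\|+\frac M2\|w\|^2\leq\Big(1-\frac{\theta^2}6\Big)\frac{\sigma^2}M .
\]
If $\theta=0$, then also $m(w)\leq0$.
\end{lemma}

The lower bounds use the following scalar function. For $a,\ell>0$ and
$\eta\geq0$, put $B=\sqrt{a^2+2a\ell\eta}$ and $t_*=\eta+(a+B)/\ell$. Let
$\phi=\phi_{a,\ell,\eta}$ be the even $C^2$ function with $\phi(0)=\phi'(0)=0$ and
\begin{equation}\label{eq:phi}
\phi''(t)=\begin{cases}
-a+\ell(t-\eta)_+,&0\leq t\leq t_*,\\
\big(B-\ell(t-t_*)\big)_+,&t>t_* .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi$ has the following properties.
\begin{enumerate}
\item[(i)] $\phi(t)=-\frac a2t^2$ for $|t|\leq\eta$. Moreover, $\phi'$ is bounded,
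$|\phi''|\leq B$, and $\phi''$ is $\ell$-Lipschitz.
\item[(ii)] The depth $h(a,\ell,\eta)=-\min\phi$ is continuous in its arguments,
and $h(a,\ell,0)=2a^3/(3\ell^2)$.
\item[(iii)] If $\eta>0$, then in every dimension $\Phi(u)=\phi(\|u\|)$ is $C^2$,
with $\|\nabla\Phi\|\leq\sup|\phi'|$ and $\|\nabla^2\Phi\|\leq B$, and
$\nabla^2\Phi$ is $\ell$-Lipschitz.
\end{enumerate}
\end{lemma}

The last lemma is a version of the soft projection of \citet{CDHS20}.

\begin{lemma}\label{lem:soft}
There is an absolute constant $C_0$ with the following property. For every $d$
and $R>0$, there is a smooth $1$-Lipschitz map $\pi_R:\RR^d\to\RR^d$ such that
$\pi_R(x)$ is a positive multiple of $x$, $\|\pi_R(x)\|\leq2R$, and $\pi_R(x)=x$
for $\|x\|\leq R$. Moreover, if $\|\nabla F\|\leq G$, $\|\nabla^2F\|\leq B$ and
$\nabla^2F$ is $\ell$-Lipschitz, then
\[
\|\nabla^2(F\circ\pi_R)\|\leq B+\frac{C_0G}R,\qquad
\operatorname{Lip}\big(\nabla^2(F\circ\pi_R)\big)
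\leq\ell+\frac{3C_0B}R+\frac{C_0G}{R^2}.
\]
\end{lemma}

\section{Global Convergence: Proofs of Theorem~\ref{thm:upper} and
Proposition~\ref{prop:range}}\label{app:upper}

We derive the estimates in a form that also covers inexact Hessians. Suppose that
$M\geq L_2$ and that, for some $\delta\geq0$ and all $k$,
\begin{equation}\label{eq:sandwich}
0\preceq H_k-\nabla^2f(x_k)\preceq2\delta I .
\end{equation}
By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:major}
f(x_k+s)\leq f(x_k)+m_k(s)\qquad\text{for all }s .
\end{equation}
Hence $f(y_{i+1})\leq f(x_i)-2\sigma_i^3/(3M^2)$. The monotone step gives
$f(x_{i+1})\leq f(y_{i+1})$ for every value of $\beta_{i+1}$. Summing over $i$,
we obtain
\begin{equation}\label{eq:sum}
\sum_{i=0}^k\sigma_i^3\leq\frac32M^2\big(f(x_0)-f(y_{k+1})\big)\leq\frac32M^2\Delta .
\end{equation}
Let $\bar\sigma>0$. If the algorithm does not stop in its first $N\geq1$
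iterations, then \eqref{eq:sum} gives $N\bar\sigma^3<\frac32M^2\Delta$. Therefore
the number of iterations is at most
\begin{equation}\label{eq:count}
\big\lceil3M^2\Delta/(2\bar\sigma^3)\big\rceil .
\end{equation}

Next, apply Lemma~\ref{lem:cert} to $m_k$, and write $g=\nabla f(x_k)$ and
$z_k=x_k+w$. Since $0\leq\lambda_k\leq\sigma_k$, the number $t$ in the lemma
satisfies $t\leq\sigma_k$ and $\lambda_k+t\leq(1+\theta)\sigma_k$. For the
gradient,
\begin{align}
\|\nabla f(z_k)\|&\nle{i}\|g+\nabla^2f(x_k)w\|+\frac M2\|w\|^2\notag\\
&\nle{ii}\|g+H_kw\|+\frac M2\|w\|^2+2\delta\|w\|
\nle{iii}\frac{(1-\theta^2/6)\sigma_k^2+2\delta\sigma_k}M,\label{eq:grad}
\end{align}
where (i) uses Lemma~\ref{lem:taylor}, (ii) uses \eqref{eq:sandwich}, and (iii)
uses Lemma~\ref{lem:cert}. For the Hessian,
\begin{equation}\label{eq:curv}
\lmin(\nabla^2f(z_k))\nge{i}\lmin(H_k)-2\delta-M\|w\|
\nge{ii}-\lambda_k-2\delta-t\geq-(1+\theta)\sigma_k-2\delta,
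\end{equation}
where (i) uses \eqref{eq:sandwich} and the Lipschitz continuity of $\nabla^2f$,
and (ii) uses Lemmas~\ref{lem:opt} and~\ref{lem:cert}.

For Theorem~\ref{thm:upper}, take $\delta=\theta=0$. Then \eqref{eq:sum},
\eqref{eq:grad} and \eqref{eq:curv} give \eqref{eq:main}. The inequality
$f(z_k)\leq f(x_k)$ follows from \eqref{eq:major} and $m_k(w)\leq0$. If $M=L_2$
and $\sigma_k\leq\bar\gamma$, then $z_k$ satisfies \eqref{eq:sosp}. With
$\bar\sigma=\bar\gamma$, the bound \eqref{eq:count} equals $\lceil K\rceil$.

For Proposition~\ref{prop:range}, take $\delta=0$, $M=L_2$ and
\[
\bar\sigma=\min\Big\{\frac\gamma{1+\theta},\
\sqrt{\frac{L_2\epsilon}{1-\theta^2/6}}\Big\}.
\]
The output satisfies \eqref{eq:sosp} by \eqref{eq:grad} and \eqref{eq:curv}, and
\eqref{eq:count} is the stated bound.\qed

\section{Exact Optimality: Proof of Theorem~\ref{thm:lower}}

The hard function is a sum of radial functions on orthogonal blocks whose
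dimensions decrease rapidly. On the blocks that have not been found, a new
direction falls almost entirely into the largest one. The smaller blocks then
look like a single isotropic concave quadratic, so only one block is exposed per
iteration.

\paragraph{Parameters.}
Let $n=\lceil K\rceil-1\geq1$. Since $\bar\gamma=\gamma$ and $n<K$, we have
$n\,h(\gamma,L_2,0)<\Delta$. By continuity, we can choose $a>\gamma$,
$0<\ell<L_2$ and $\eta>0$ so close to $(\gamma,L_2,0)$ that, with
$\kappa=(a-\gamma)/2$,
\[
n\,h(a,\ell,\eta)\leq\Delta\qquad\text{and}\qquad B+\kappa<L_1 .
\]
Let $\phi=\phi_{a,\ell,\eta}$ and $G=\sqrt{n+1}\,\sup|\phi'|$. Choose $R$ so
large that
\begin{equation}\label{eq:R}
B+\kappa+\frac{C_0G}R\leq L_1,\qquad
\ell+\frac{3C_0B}R+\frac{C_0G}{R^2}\leq L_2,\qquad
\kappa R>G+\epsilon .
\end{equation}
None of these choices involves the dimension. Finally, put $\alpha=\eta/(4R)$,
take an integer $q\geq\max\{2,bn^2/(\alpha^2\zeta)\}$, and set $d=q^n$.

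\paragraph{The hard functions.}
Independently of the seed of the method, draw subspaces
$\RR^d=U_0\supset U_1\supset\dots\supset U_n$ as follows. Given $U_0,\dots,U_{j-1}$,
the space $U_j$ is uniformly distributed among the subspaces of $U_{j-1}$ of
dimension $q^{n-j}$. Let $Q_j$ be the orthogonal projector onto $U_j$. For
$0\leq m\leq n$, define
\[
F_m(u)=\sum_{j=1}^m\phi\big(\|(Q_{j-1}-Q_j)u\|\big)+\phi\big(\|Q_mu\|\big),
\qquad f_m(x)=F_m(\pi_R(x))+\frac\kappa2\|x\|^2 .
\]
The function $f_m$ depends only on $U_1,\dots,U_m$.

The $m+1$ terms of $F_m$ act on mutually orthogonal subspaces, so $\nabla^2F_m$ is
block diagonal. By Lemma~\ref{lem:phi}(iii), $\|\nabla F_m\|\leq G$,
$\|\nabla^2F_m\|\leq B$, and $\nabla^2F_m$ is $\ell$-Lipschitz. We also have
$f_m(0)=0$ and $f_m(x)\geq-(m+1)h(a,\ell,\eta)+\frac\kappa2\|x\|^2$.
Lemma~\ref{lem:soft} and \eqref{eq:R} now give
\[
f_n\in\mathcal F\qquad\text{and}\qquad f_{n-1}\in\mathcal F_\Delta .
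\]

Consider the cones $\mathcal C_k=\{x:\|Q_kx\|\leq\alpha\|x\|\}$. We need two facts
about them.

\medskip\noindent
\emph{Fact 1. If $k\leq m\leq n$, then $f_m=f_k$ on an open set containing
$\mathcal C_k$.}

For $x\in\mathcal C_k$, the vector $\pi_R(x)$ is a multiple of $x$ with norm at
most $2R$, so $\|Q_k\pi_R(x)\|\leq\eta/2$. Thus the open set
$\{x:\|Q_k\pi_R(x)\|<\eta\}$ contains $\mathcal C_k$. Whenever $\|Q_ku\|<\eta$,
Lemma~\ref{lem:phi}(i) and the Pythagorean theorem give
\[
\sum_{j=k+1}^m\phi\big(\|(Q_{j-1}-Q_j)u\|\big)+\phi\big(\|Q_mu\|\big)
=-\frac a2\|Q_ku\|^2=\phi\big(\|Q_ku\|\big).
\]
Hence $F_m(u)=F_k(u)$ for such $u$, which proves the fact.

\medskip\noindent
\emph{Fact 2. The cone $\mathcal C_m$ contains no $(\epsilon,\gamma)$-point of
$f_m$.}

If $\|x\|\geq R$, then $\|\nabla f_m(x)\|\geq\kappa R-G>\epsilon$. If
$x\in\mathcal C_m$ and $\|x\|<R$, then $\pi_R$ is the identity near $x$ and
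$\|Q_mx\|<\eta$. In that case, every unit vector $v\in U_m$ satisfies
$v^\top\nabla^2f_m(x)v=-a+\kappa<-\gamma$.

\paragraph{One block per iteration.}
Run the method on $f_n$, and let $V_0,\dots,V_n$ be its subspaces. If it stops
early, keep the subspace constant afterwards. Let $\mathcal A_k$ be the
$\sigma$-field generated by the seed and $U_1,\dots,U_k$. Let $E_k$ be the event
that $V_j\subset\mathcal C_j$ for all $j\leq k$. The event $E_0$ always holds.

By Fact 1, on $E_k$ the observations in each iteration $j\leq k$ are those of
$f_j$ on $V_j$. It follows by induction on $k<n$ that $E_k\in\mathcal A_k$ and that,
on $E_k$, the space $V_{k+1}$ is $\mathcal A_k$-measurable. Let $P$ be the
orthogonal projector onto $V_{k+1}$, which has rank at most $bn$. By rotational
invariance, $\mathbb E[Q_{k+1}\mid\mathcal A_k]=Q_k/q$. On $E_k$ we therefore have
\[
\Pr\big(V_{k+1}\not\subset\mathcal C_{k+1}\mid\mathcal A_k\big)
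=\Pr\big(\|Q_{k+1}P\|>\alpha\mid\mathcal A_k\big)
\nle{i}\frac{\mathbb E[\operatorname{tr}(PQ_{k+1}P)\mid\mathcal A_k]}{\alpha^2}
\leq\frac{bn}{q\alpha^2}\leq\frac\zeta n,
\]
where (i) uses Markov's inequality and bounds the operator norm by the Frobenius
norm. Summing over $k=0,\dots,n-1$ gives $\Pr(E_n)\geq1-\zeta$.

\paragraph{Conclusion of the proof.}
Run the method also on $f_{n-1}$, with the same seed. On $E_n$, Fact 1 shows that
$f_{n-1}$ and $f_n$ both equal $f_k$ near $V_k$, for each $k\leq n-1$. Hence the
two runs coincide during their first $n$ iterations, including any decision to
stop and any returned point.

For part (a), on $E_n$ we have $V_{n-1}\subset\mathcal C_{n-1}$. By Fact 2, this
space contains no $(\epsilon,\gamma)$-point of $f_{n-1}$. This happens with
probability at least $1-\zeta$ over the subspaces and the seed. By averaging, the
same bound holds over the seed alone for some fixed choice of subspaces. Since
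$n-1=\lceil K\rceil-2$, part (a) follows.

For part (b), suppose that $E_n$ occurs and that the method stops on $f_{n-1}$
within $n$ iterations. Then it also stops on $f_n$ and returns a point of
$V_n\subset\mathcal C_n$. By Fact 2, this point violates \eqref{eq:sosp} for
$f_n$. Since $f_n\in\mathcal F$ for every choice of subspaces, reliability bounds
the probability of this event by $p$. Thus the method stops on $f_{n-1}$ within
$n$ iterations with probability at most $p+\zeta$. By averaging, the same bound
holds for some fixed $f_{n-1}\in\mathcal F_\Delta$. Since $n+1=\lceil K\rceil$,
part (b) follows.\qed

\section{Inexact Hessian: Proof of Theorem~\ref{thm:inexact}}

For part (a), the matrix $H_k=\widetilde H(x_k)+\delta I$ satisfies
\eqref{eq:sandwich}. At termination, $\sigma_k+2\delta\leq\bar\gamma$. With
$\theta=0$, the estimates \eqref{eq:grad} and \eqref{eq:curv} give
\[
\|\nabla f(z_k)\|\leq\frac{\sigma_k(\sigma_k+2\delta)}{L_2}
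\leq\frac{\bar\gamma^2}{L_2}\leq\epsilon,\qquad
\lmin(\nabla^2f(z_k))\geq-\bar\gamma\geq-\gamma .
\]
The bound \eqref{eq:count} equals $\lceil K_\delta\rceil$.

For part (b), we may replace $\delta$ by $\min\{\delta,\gamma/2\}$, since a more
accurate oracle is still admissible. Choose $a>\gamma$ such that
$N(a-2\delta)^3+a^3\leq\frac32L_2^2\Delta$. Let
$\varphi=\phi_{a-2\delta,L_2,0}$ and $\psi=\phi_{a,L_2,0}$. For an orthonormal
basis $u_1,\dots,u_{N+1}$ of $\RR^{N+1}$, define
\begin{align*}
f(x)&=\sum_{j=1}^N\varphi(u_j^\top x)+\psi(u_{N+1}^\top x),\\
\widetilde H(x)&=\nabla^2f(x)-\delta\sum_{j=1}^Nu_ju_j^\top+\delta u_{N+1}u_{N+1}^\top .
\end{align*}
Assumption~\ref{as:H} holds by construction. Assumption~\ref{as:f} holds by
Lemma~\ref{lem:phi}(i) and (ii), because $\nabla^2f$ is diagonal in this basis.

Let $k\leq N$ and $x\in\operatorname{span}\{u_1,\dots,u_k\}$. Since
$\varphi''(0)-\delta=\psi''(0)+\delta=-(a-\delta)$, we have
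\begin{gather*}
f(x)=\sum_{j\leq k}\varphi(u_j^\top x),\qquad
\nabla f(x)=\sum_{j\leq k}\varphi'(u_j^\top x)u_j,\\
\widetilde H(x)=\sum_{j\leq k}\big(\varphi''(u_j^\top x)-\delta\big)u_ju_j^\top
-(a-\delta)\Big(I-\sum_{j\leq k}u_ju_j^\top\Big).
\end{gather*}
These answers do not depend on $u_{k+1},\dots,u_{N+1}$, so we can build the basis
while simulating the method. Suppose that $k<N$ and
$V_k\subset\operatorname{span}\{u_1,\dots,u_k\}$. The answers above determine the
next vector chosen by the method. Pick a unit vector $u_{k+1}$, orthogonal to
$u_1,\dots,u_k$, such that $\operatorname{span}\{u_1,\dots,u_{k+1}\}$ contains
that vector. After $N$ iterations, complete the basis with $u_{N+1}$.

For the resulting function and oracle, the simulation is the actual run. Every
$x\in V_N$ satisfies $u_{N+1}^\top x=0$, and hence
$u_{N+1}^\top\nabla^2f(x)u_{N+1}=-a<-\gamma$.\qed

\section{Unknown Lipschitz Constant: Proof of Theorem~\ref{thm:adaptive}}

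By \eqref{eq:major}, \eqref{eq:grad} and \eqref{eq:curv} with $\delta=\theta=0$, a
trial with $M_j\geq L_2$ cannot fail. Consequently, $\Lambda_j\leq L_2$ and
$M_j\leq(1+j^{-1/2})L_2$ for all $j$.

Suppose that none of the first $N\geq1$ trials returns a point. Each failed trial
among them multiplies the estimate by at least $1+N^{-1/2}\geq2^{1/\sqrt N}$.
Hence at most $\sqrt N\log_2(L_2/\Lambda_1)$ of them fail. An accepted trial $j$
decreases $f$ by at least
\[
\frac23\min\Big\{\frac{\gamma^3}{M_j^2},\frac{\epsilon^{3/2}}{\sqrt{M_j}}\Big\}
\geq\frac\Delta K(1+j^{-1/2})^{-2}\geq\frac\Delta K(1-2j^{-1/2}).
\]
The total decrease is at most $\Delta$, so the number of accepted trials is at
most $K+2\sum_{j\leq N}j^{-1/2}\leq K+4\sqrt N$.

Adding the two counts gives $N\leq K+c\sqrt N$. This implies
$\sqrt N\leq\sqrt K+c$, and hence $N\leq K+c\sqrt K+c^2$. The procedure therefore
stops after at most $K+c\sqrt K+c^2+1$ trials, and its output has passed the test
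\eqref{eq:sosp}. Derivatives are needed at $x_0$ and at no more than one new point
per trial, namely $z$ or the next iterate.\qed

\section{Proof of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:cert}}

Let $A=H+\lambda I$. By Lemma~\ref{lem:opt}, $A\succeq0$ and $g=-As$. Using
$\|s\|=2\lambda/M$, we obtain
\[
\frac{2\sigma^3}{3M^2}=-m(s)
=\frac12s^\top As+\frac\lambda2\|s\|^2-\frac M6\|s\|^3
=\frac12s^\top As+\frac{2\lambda^3}{3M^2}.
\]
Thus $\sigma\geq\lambda$ and
\begin{equation}\label{eq:energy}
s^\top As=\frac{4(\sigma^3-\lambda^3)}{3M^2}.
\end{equation}
If $\sigma=\lambda$, then $As=0$ and so $g=0$. All claims then hold for $w=0$.

Now let $\sigma>\lambda$, so that $t,\tau>0$ and $w=(A+\tau I)^{-1}As$. Let
$a_i\geq0$ be the eigenvalues of $A$, and let $\xi_i$ be the coordinates of $s$ in
a corresponding orthonormal eigenbasis. Since $(a_i+\tau)^2\geq4a_i\tau$,
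\[
\|w\|^2=\sum_i\frac{a_i^2\xi_i^2}{(a_i+\tau)^2}
\leq\frac{s^\top As}{4\tau}=\frac{t^2}{M^2},
\]
where the last step uses \eqref{eq:energy} and the definition of $\tau$. Since
$g+Hw=-(\lambda+\tau)w$, it follows that
\[
M\Big(\|g+Hw\|+\frac M2\|w\|^2\Big)\leq(\lambda+\tau)t+\frac{t^2}2=\Gamma(\lambda),
\qquad\text{where }\
\Gamma(\mu)=\frac{\sigma^3-\mu^3}{3t}+\mu t+\frac{t^2}2 .
\]
Direct expansion gives
\[
\Gamma(\sigma-t)=\Big(\sigma^2-\sigma t+\frac{t^2}3\Big)+(\sigma t-t^2)+\frac{t^2}2
=\sigma^2-\frac{t^2}6\leq\Big(1-\frac{\theta^2}6\Big)\sigma^2 .
\]
If $t=\sigma-\lambda$, this is the desired bound. Otherwise
$t=\theta\sigma\leq\sigma/2$ and $\lambda>\sigma-t\geq t$. Since
$\Gamma'(\mu)=t-\mu^2/t\leq0$ for $\mu\geq t$, we get
$\Gamma(\lambda)\leq\Gamma(\sigma-t)$, and the bound follows again.

Finally, if $\theta=0$, then $t\leq\sigma$ and $\tau\geq\sigma^2/(3t)\geq t/3$.
Substituting $g=-(A+\tau I)w$ yields
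\[
m(w)=-\frac12w^\top Aw-\Big(\tau+\frac\lambda2\Big)\|w\|^2+\frac M6\|w\|^3
\leq\Big(\frac t6-\tau\Big)\|w\|^2\leq0 .
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:phi}}

Both branches of \eqref{eq:phi} equal $B$ at $t_*$. Thus $\phi''$ is continuous
and piecewise linear, with slopes in $\{0,\pm\ell\}$. It has compact support and
takes values in $[-a,B]$, where $a\leq B$. This proves (i).

On $[0,t_*]$, the function $\phi'(t)=-at+\frac\ell2(t-\eta)_+^2$ is convex and
vanishes at both endpoints, so it is nonpositive. Beyond $t_*$ it is nonnegative,
because $\phi''\geq0$ there. Hence
\[
h(a,\ell,\eta)=-\phi(t_*)=\frac a2t_*^2-\frac\ell6(t_*-\eta)^3 .
\]
This expression is continuous. For $\eta=0$ we have $t_*=2a/\ell$, which gives
(ii).

For (iii), $\Phi$ is quadratic near the origin and therefore $C^2$ everywhere. Let
$r=\|u\|>0$. The gradient has norm $|\phi'(r)|$. Each eigenvalue of the Hessian
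is $\phi''(r)$ or $\phi'(r)/r$, and both lie in $[-B,B]$. Away from the origin and
finitely many spheres, $\Phi$ is $C^3$. At such a point, take a unit vector $v$
and put $c=u^\top v/r$. The first three derivatives of $s\mapsto\|u+sv\|$ at zero
are $c$, $(1-c^2)/r$ and $-3c(1-c^2)/r^2$. The chain rule gives
\[
\nabla^3\Phi(u)[v,v,v]=\phi'''(r)c^3+3c(1-c^2)\,\frac{r\phi''(r)-\phi'(r)}{r^2}.
\]
Since $|r\phi''(r)-\phi'(r)|=|\int_0^rt\phi'''(t)\,dt|\leq\ell r^2/2$, we obtain
\[
|\nabla^3\Phi(u)[v,v,v]|\leq\ell\Big(\frac32|c|-\frac12|c|^3\Big)\leq\ell .
\]
The operator norm of a symmetric trilinear form $T$ on a Euclidean space equals
$\sup_{\|v\|=1}|T[v,v,v]|$ \citep{B38}. Therefore $\|\nabla^3\Phi(u)\|\leq\ell$. A
line segment meets the exceptional set in finitely many points, and $\nabla^2\Phi$
is continuous. Integrating along segments shows that $\nabla^2\Phi$ is
$\ell$-Lipschitz.\qed

\subsection{Proof of Lemma~\ref{lem:soft}}

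Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$
on $[2,\infty)$. Define $\omega(0)=1$ and $\omega(r^2)=r^{-1}\int_0^r\chi$ for
$r>0$. Set $\pi(x)=\omega(\|x\|^2)x$ and $\pi_R(x)=R\,\pi(x/R)$. Then $\pi$ is the
identity on the unit ball, and $\|\pi\|\leq2$. Its Jacobian is symmetric, with
eigenvalues among $\chi(\|x\|)$ and $\omega(\|x\|^2)$. Both lie in $[0,1]$, so
$\|D\pi_R\|\leq1$.

The function $\omega$ is smooth and is a constant multiple of $u^{-1/2}$ for
$u\geq4$. Hence $|\omega^{(j)}(u)|\leq C(1+u)^{-j-1/2}$ for $j\leq3$ and an
absolute constant $C$. For $i\in\{2,3\}$, the chain rule writes $D^i\pi(x)$ as a
sum of a fixed number of terms. Each has norm at most a numerical constant times
$|\omega^{(j)}(\|x\|^2)|\,\|x\|^{2j+1-i}$, for some $j\leq i$ with $2j+1\geq i$.
All such terms are bounded independently of $x$ and $d$. Thus
$\|D^2\pi_R\|\leq C_0/R$ and $\|D^3\pi_R\|\leq C_0/R^2$ for an absolute constant
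$C_0$.

For a unit vector $v$,
\[
\nabla^2(F\circ\pi_R)(x)[v,v]
=\nabla^2F(\pi_R(x))\big[D\pi_R(x)v,D\pi_R(x)v\big]
+\nabla F(\pi_R(x))^\top D^2\pi_R(x)[v,v].
\]
As a function of $x$, the first term is bounded by $B$ and has Lipschitz constant
at most $\ell+2C_0B/R$. The second is bounded by $C_0G/R$ and has Lipschitz
constant at most $C_0B/R+C_0G/R^2$. Adding these estimates and taking the supremum
over $v$ completes the proof.\qed

\end{document}
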